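\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\begin{document}
\sloppy

\title{The First-Order Optimal Budget for Top Feasible-Arm Subset Identification with Many Arms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine, up to a factor $1+o(1)$, the locally minimax sampling budget for identifying the top-$m$ feasible arms of a constrained bandit with error probability $\delta$. The arms come from a compact finite-dimensional family with bounded likelihood ratios, and a fixed gap separates the solution from the other arms. The number of arms tends to infinity, and so does $s/\delta$, where $s$ is the size of the smaller of these two classes. We present an algorithm, ``census-weighted accept or reject (CWAR),'' that knows neither the instance, the family, the gap, nor $\delta$. It attains this budget if $\delta\geq e^{-\sqrt{\ln s}}$, and for every $\delta$ if each arm has many close neighbors. We show that some such condition is necessary.
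\end{abstract}

\section{Introduction}

In a constrained multi-armed bandit with $K$ arms, each play returns a reward and a cost, and an arm is feasible if its mean cost is at most $\tau$. After $H$ plays, one must name the $m$ feasible arms with the largest mean rewards, or all feasible arms if there are at most $m$. Chang~\cite{chang} proposed the algorithm CSAR for this problem, building on~\cite{bubeck}, and bounded its error probability by an exponential in $H$. That work leaves open what the best rate is, and suggests sampling the active arms unequally.

We find the best budget, including its leading constant, when there are many arms. Let $S$ be the solution, $R$ its complement, and $O_a$ the one of these two classes that does not contain arm $a$. Let $D_{ab}=D(\nu_a\|\nu_b)$ be the Kullback--Leibler divergence between the laws of two arms. For $u\geq0$, define $n_a(u)$, $F_S$ and $F_R$ by
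\begin{equation}\label{na}
\sum_{b\in O_a}e^{-n_a(u)D_{ab}}=e^{-u},\qquad
F_S(u)=\sum_{a\in S}n_a(u),\qquad F_R(u)=\sum_{a\in R}n_a(u).
\end{equation}
Call the instance \emph{scarce} if at most $m$ arms are feasible and \emph{abundant} otherwise. With $L=\ln(1/\delta)$, the budget for error probability $\delta$ is
\begin{equation}\label{B}
B(\nu,\delta)=
\begin{cases}
F_S(L)+F_R(L)&\text{(scarce)},\\
\max\{F_S(L)+F_R(0),\;F_S(0)+F_R(L)\}&\text{(abundant)}.
\end{cases}
\end{equation}
Our results assume a fixed gap between $S$ and $R$, a regular finite-dimensional family of laws, $K\to\infty$, and $\min\{|S|,|R|\}/\delta\to\infty$. A budget of $(1-\epsilon)B$ is then insufficient, even for an algorithm that knows the instance up to its labeling and a bounded number of arms. A budget of $(1+\epsilon)B$ is sufficient for such an algorithm. It is also sufficient for CWAR, which knows only $K,m,\tau,H$, provided that $\delta$ is moderate or that every arm has many close neighbors. Unconstrained top-$m$ selection and feasibility determination are special cases.

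As an example, let the arms of $S$ have law $x$ and those of $R$ have law $y$. With $\alpha=|S|/D(x\|y)$ and $\beta=|R|/D(y\|x)$,
\[
B=\alpha\ln|R|+\beta\ln|S|+L\cdot
\begin{cases}\alpha+\beta&\text{(scarce)},\\ \max\{\alpha,\beta\}&\text{(abundant)}.\end{cases}
\]
The maximum appears because, in an abundant instance, a single mistake makes the number of accepted arms differ from $m$. The sign of the difference shows which class must be examined again.

In ranking and selection, the usual benchmark is the best static allocation for a known instance~\cite{glynn}. Its limit for many constrained designs is studied in~\cite{pasupathy}. The budget $B$ can be well below this benchmark. Suppose all arms are feasible, $m=K/2$, and the two classes have Bernoulli rewards with means $\frac12\pm z$. When $L\gg\ln K$, the static budget exceeds $B$ by the factor $D(\frac12+z\|\frac12-z)/D(\frac12\|\frac12+z)$, which tends to $4$ as $z\to0$.

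For constrained bandits, gap-based bounds are given in~\cite{faizal,mukherjee} for a fixed budget and in~\cite{katz} for a fixed confidence. The reduction in~\cite{fc2fb} converts fixed-confidence guarantees to a fixed budget with a logarithmic loss. Qin~\cite{qin} asked whether one fixed-budget algorithm can be optimal on every instance. For the best-arm problem with a fixed $K\geq3$, the answer is negative~\cite{carpentier,degenne,goldberger}. Our results give a many-arm regime of the top-$m$ problem in which it is positive to first order.

Two lines of work are closest to ours. Simchowitz \emph{et al.}~\cite{simulator} and Chen \emph{et al.}~\cite{chen} obtained unconstrained fixed-confidence lower bounds with terms of the order of $n_a(L)$, up to constant factors. Our converse uses their idea of letting one arm imitate another for a limited time. Malloy and Nowak~\cite{malloy} found the sharp term $\beta\ln|S|$ for two laws and a sparse $S$. Their budget holds in expectation, the law $y$ is known, and their converse covers coordinate-wise procedures. Here the laws are heterogeneous and unknown, the budget is hard, $\delta$ may be arbitrarily small, and the converse covers all algorithms. The gain from knowing $|S|$ has a counterpart in sequential search with known laws~\cite{cohen}. The observation that a rarely used sampling reserve can give sequential error exponents appears in~\cite{lalitha}.

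\section{Identification with Many Arms: Algorithm}

\subsection{Preliminaries}

Let $A$ be the set of $K$ arms. Each play of $a$ gives an independent reward--cost pair with law $\nu_a$ on $[0,1]^2$. The two coordinates may be dependent. For a law $p$, let $\mu(p)$ and $C(p)$ be its mean reward and mean cost. Fix $\tau\in(0,1)$ and put
\[
\phi_\theta(p)=\min\{\mu(p)-\theta,\ \tau-C(p)\},\qquad
d(p,p')=\operatorname{ess\,sup}\Bigl|\ln\frac{dp}{dp'}\Bigr|,
\]
where $d=\infty$ unless the laws are mutually absolutely continuous. We call $\theta$ a \emph{cut}. The cut $-1$ tests feasibility only. We assume the following throughout.
\begin{itemize}
\item[(A1)] Every $\nu_a$ lies in a set $\mathcal M$ that is the image of a compact subset of a Euclidean space under a map that is Lipschitz for $d$.
\item[(A2)] For a constant $\gamma>0$, some cut $\theta^*$ has $\phi_{\theta^*}(\nu_a)\geq\gamma$ on $S$ and $\phi_{\theta^*}(\nu_a)\leq-\gamma$ on $R$. In a scarce instance, $\theta^*=-1$.
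\end{itemize}
For example, (A1) holds for Bernoulli rewards and costs whose joint probabilities are bounded away from zero. It also holds for any exponential family with a bounded statistic and a compact parameter set.

Let $s=\min\{|S|,|R|\}\geq1$ and $\delta\in(0,1/2]$. All limits are taken along a sequence of tuples $(\nu,m,\delta,H)$ with $\mathcal M,\tau,\gamma$ fixed and
\begin{equation}\label{regime}
K\to\infty,\qquad s/\delta\to\infty .
\end{equation}
Inequalities are asserted for all sufficiently late terms. The positive constants $c$, and those implicit in $O(\cdot)$ and $\asymp$, do not vary along the sequence.

By Pinsker's inequality, $8\gamma^2\leq D_{ab}\leq\operatorname{diam}\mathcal M$ for $b\in O_a$. The divergence is Lipschitz in both arguments on $(\mathcal M,d)$. The function $n_a$ is the inverse of the increasing concave function $n\mapsto-\ln\sum_{b\in O_a} e^{-nD_{ab}}$. Hence it is increasing and convex, and
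\begin{equation}\label{basic}
n_a(u)\asymp\ln|O_a|+u,\qquad n_a(u+x)-n_a(u)\asymp x,\qquad B\asymp K\ln(s/\delta).
\end{equation}
The last relation uses $s\ln K\leq K\ln s+K$.

To express optimality at an instance, we use small neighborhoods. Call the laws $\nu_a$, $a\in S$, the \emph{$S$-laws}, and define $R$-laws likewise. The set $\mathcal N_k(\nu)$ consists of the instances obtained by giving at most $k$ arms another law that occurs in $\nu$, and then relabeling the arms. We keep only those instances that are of the same kind as $\nu$ (scarce or abundant) and whose solution is the set of arms with $S$-laws.

\subsection{Constrained Successive Accept or Reject: Limitations}

The bound stated in~\cite{chang} is at most $\delta$ once
\[
H\geq K+K(\ln K+1)\ln(2K^2/\delta)/\Delta_{\min},
\]
where $\Delta_{\min}$ is of the order of the smallest squared gap. By~(\ref{basic}), this exceeds $B$ by a factor of order at least $\ln K$.

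Reaching $B$ requires three changes. An arm must be tested against the laws that actually occur in the other class, each weighted by its multiplicity. The boundary between the classes must be located with essentially the same samples that classify the arms. Finally, in an abundant instance, the confidence levels for accepting and for rejecting must be raised separately.

\subsection{Census-Weighted Accept or Reject}

Write $\ln^+x=\max\{\ln x,0\}$ and set
\[
\ell=H/K,\quad w=\min\{\ln K,\sqrt\ell\},\quad g=\ell/\sqrt w,\quad
j=2+\lfloor(\ln^+w)^{1/3}\rfloor,\quad \eta=j^{-6}.
\]
CWAR rounds each observation down to the grid $\{0,1/j,\dots,(j-1)/j\}^2$. With probability $1/j$, it then replaces the result by a uniform grid point. The law $p_a$ of a processed observation lies in the set $\mathcal P$ of laws on the grid with all masses at least $j^{-3}$. Let $\|\cdot\|$ be the $\ell_1$ norm, and let $Q\subset\mathcal P$ be an $\eta$-net of $\mathcal P$ with $|Q|\leq(3/\eta)^{j^2}$. We call its elements \emph{cells}.

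Let $\hat p_{a,n}$ be the empirical law of the first $n$ processed observations of $a$. Observations are stored and reused, so an arm is played only when a new observation is requested.

A census assigns a weight $W_q$ to each cell. Let $Q^+=\{q:W_q>0\}$. A cut in $\Theta=\{-1,0,1/j,\dots,1\}$ is \emph{admissible} if $|\phi_\theta(q)|\geq j^{-1/2}$ for all $q\in Q^+$. The \emph{sign} of a cell or an arm under $\theta$ is the sign of $\phi_\theta(q)$ or $\phi_\theta(\nu_a)$. Arm $a$ has \emph{ruled out $q\in Q^+$ at level $x$} by time $n$ if
\[
n'\bigl(D(\hat p_{a,n'}\|q)-1/j\bigr)\geq\ln W_q+x\quad\text{for some }0\leq n'\leq n,
\]
where the left side is zero for $n'=0$.

The routine $\mathrm{Test}(\theta,u,v)$ goes through $n=0,1,2,\dots$ separately for each arm. It stops and accepts the arm if all negative cells of $Q^+$ are ruled out at level $u$. Failing that, it stops and rejects the arm if all positive cells of $Q^+$ are ruled out at level $v$.

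\medskip
\noindent\textbf{Census-Weighted Accept or Reject (CWAR) Algorithm}
\begin{itemize}
\item[1.] \textbf{Census:} Set $T=\emptyset$. For each $q\in Q$, start from $A'=A$.
\begin{itemize}
\item[1.1] Let $n=\lceil2g\sqrt{K/|A'|}\rceil$ and $A''=\{a\in A':\|\hat p_{a,n}-q\|\leq3\eta\}$.
\item[1.2] If $0<|A''|<|A'|/2$, set $A'=A''$ and return to 1.1. Otherwise set $W_q=|A''|$.
\end{itemize}
\item[2.] \textbf{Cut search:} The \emph{misfit} of a count $x$ is $|x-m|$ if $\theta\neq-1$, and $(x-m)^+$ if $\theta=-1$.
\begin{itemize}
\item[2.1] For each admissible $\theta$, and for $M=2^{\lceil\log_2K\rceil},\dots,4,2,1$ in turn, run $\mathrm{Test}(\theta,g-\ln M,g-\ln M)$. Abandon $\theta$ as soon as the number of accepted arms has misfit at least $M+w$.
\item[2.2] Among the remaining cuts, choose $\hat\theta$ with the least misfit at $M=1$. If none remains, go to step 4.
\item[2.3] Declare the instance scarce if $-1$ is admissible and gives every cell of $Q^+$ the same sign as $\hat\theta$. Otherwise declare it abundant.
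\end{itemize}
\item[3.] \textbf{Accept or Reject:} Set $u=v=g$ and repeat $H$ times:
\begin{itemize}
\item[3.1] Let $T'$ be the set accepted by $\mathrm{Test}(\hat\theta,u,v)$.
\item[3.2] If declared scarce, set $T=T'$ and add $g$ to both $u$ and $v$.
\item[3.3] If declared abundant, set $T=T'$ only when $|T'|=m$. Add $g$ to $v$ if $|T'|<m$, and to $u$ otherwise.
\end{itemize}
\item[4.] \textbf{Output:} Return $T$. Come here immediately if any step requests play number $H+1$.
\end{itemize}
\medskip

The statistic in Test is a sequential form of Hoeffding's~\cite{hoeffding}. The geometric schedule of the census follows median elimination~\cite{evendar}. Learning the population of arms in order to classify each one is Robbins's compound decision idea~\cite{robbins}.

\section{Performance Analysis}

\begin{thm}\label{upper}
Assume (A1), (A2) and~(\ref{regime}). Fix $\epsilon>0$ and $k\geq0$, and let $H\geq(1+\epsilon)B(\nu,\delta)$. The error probability of CWAR is $o(\delta)$, uniformly on $\mathcal N_k(\nu)$, if either
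\begin{itemize}
\item[(i)] $\ln(1/\delta)\leq\sqrt{\ln s}$, or
\item[(ii)] for each arm $a$, at least $\ln K$ arms $b$ satisfy $d(\nu_a,\nu_b)\leq1/\ln K$.
\end{itemize}
Without (i) or (ii), the same conclusion holds for an algorithm that is given $\nu$ up to relabeling.
\end{thm}

\begin{thm}\label{lower}
Assume (A1), (A2) and~(\ref{regime}). For each $\epsilon>0$ there is a constant $k=k(\epsilon,\mathcal M,\gamma)$ with the following property. If $H\leq(1-\epsilon)B(\nu,\delta)$, then eventually every algorithm, even one designed for $\nu$ and $\delta$, errs with probability greater than $\delta$ on some member of $\mathcal N_k(\nu)$. If in addition $\delta$ is bounded away from zero, its error probability on a uniformly random relabeling of $\nu$ tends to one.
\end{thm}

Taking $\delta=1/2$ gives a sharp threshold for every sequence with (A1), (A2) and $s\to\infty$. Above $(1+\epsilon)\sum_an_a(0)$ plays, CWAR succeeds with probability tending to one. Below $(1-\epsilon)\sum_an_a(0)$ plays, every algorithm fails on a random relabeling with probability tending to one.

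\begin{IEEEproof}[Proof of Theorem~\ref{upper}]
We first treat $\nu$ itself. Draw an infinite sequence of observations for each arm, and let CWAR run without a budget limit. We show that, outside an event of probability $o(\delta)$, it sets $T=S$ within $H$ plays and never changes $T$ afterwards.

By~(\ref{basic}), $\ell,w,j\to\infty$ and $L=O(\ell)$. Also $g\geq\ell^{3/4}\geq w^{3/2}$, and any quantity of size $\exp(O(j^2\ln j))$, such as $|Q|$, is $w^{o(1)}$.

\medskip\noindent\textbf{Quantization:}
We use three facts.
\begin{itemize}
\item[(Q1)] If $\|q-p_a\|\leq4\eta$, then $|\phi_\theta(q)-\phi_\theta(\nu_a)|\leq3/j$. If also $q\in Q^+$, then $q$ and $a$ have the same sign under every admissible cut.
\item[(Q2)] Let $p,q,q'\in\mathcal P$, and let $p'$ be any law on the grid. If $\|q-q'\|\leq4\eta$, then $|D(p'\|q)-D(p'\|q')|\leq1/(2j)$. If $\|p'-p\|\leq\eta$, then $|D(p'\|q)-D(p\|q)|\leq1/(2j)$.
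\item[(Q3)] $D(p_a\|p_b)\geq D_{ab}-o(1)$, uniformly in $a$ and $b$.
\end{itemize}
Fact (Q1) holds because processing moves a mean by at most $2/j$. The two differences in (Q2) are at most $4j^3\eta$ and $O(\eta\ln j)$, by the lower bound on the masses. For (Q3), compactness of $\mathcal M$ lets us pass to a subsequence on which $\nu_a$ and $\nu_b$ converge in $d$. Then $p_a$ and $p_b$ converge weakly to the same limits, and the divergence is jointly lower semicontinuous under weak convergence~\cite{posner}.

\medskip\noindent\textbf{Probability bound:}
For each arm, fix a \emph{home} cell $q(a)$ with $\|p_a-q(a)\|\leq\eta$. Put
\[
G_q=\{b:\|p_b-q\|\leq2\eta\},\qquad N_a=|G_{q(a)}|,\qquad r=\min_aN_a .
\]
The arms with home $q$ belong to $G_q$, so $\sum_a1/N_a\leq|Q|$. Conditions (i) and (ii) enter the analysis on $\nu$ only through
\begin{equation}\label{crowd}
rg\geq c\sqrt w\,L .
\end{equation}
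Under (i), this holds because $L=O(\sqrt\ell)=O(\ell/w)$. Under (ii), it holds because $2/\ln K\leq\eta$, so that $r\geq\ln K\geq w$.

Let $t_a$ be the last $n\geq1$ with $\|\hat p_{a,n}-p_a\|>\eta$, or zero if there is none. Let
\[
\xi_a=\sup_{n\geq0}\,n\Bigl(D(\hat p_{a,n}\|p_a)-\frac1{2j}\Bigr)-\ln\frac{N_a}2 .
\]
The pairs $(t_a,\xi_a)$ are independent across arms. The method of types gives $\Pr(D(\hat p_{a,n}\|p_a)\geq x)\leq(n+1)^{j^2}e^{-nx}$~\cite[Ch.~11]{cover}. Put $\Lambda=\sum_{n\geq0}(n+1)^{j^2}e^{-n\eta^2/4}=w^{o(1)}$. Summing over $n$, with Pinsker's inequality in the first line, we get
\begin{align}
\Pr(t_a\geq t)&\leq\Lambda e^{-\eta^2t/4}\leq e^{-\eta^2t/5}&&(t\geq g),\label{ttail}\\
\sum_a\Pr(\xi_a\geq x)&\leq2\Lambda|Q|e^{-x}\leq e^{g/2-x}&&(x\in\mathbb R).\label{xtail}
\end{align}
Let $U=\max_{a\in R}\xi_a^+$ and $V=\max_{a\in S}\xi_a^+$. Define five events.
\begin{itemize}
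\item[$\zeta_1$:] For each $1\leq i\leq K$, fewer than $i$ arms have $t_a\geq g\sqrt{K/i}$.
\item[$\zeta_2$:] For each home cell $q$, at most half of the arms $b\in G_q$ have $t_b\geq g$.
\item[$\zeta_3$:] For each $M=1,2,4,\dots$, fewer than $M+w$ arms have $\xi_a\geq g-\ln M$.
\item[$\zeta_4$:] Fewer than $r/2$ arms have $\xi_a\geq g$.
\item[$\zeta_5$:] $U+V\leq L+2g$.
\end{itemize}
If the probabilities of independent events sum to $x$, then at least $i$ of them occur with probability at most $x^i/i!\leq(ex/i)^i$. By~(\ref{ttail}) and~(\ref{xtail}), the first four events therefore fail with probabilities at most
\[
Ke^{-\eta^2g\sqrt K/6},\qquad e^{-\eta^2gr/11},\qquad e^{-wg/3},\qquad e^{-gr/4}.
\]
The variables $U$ and $V$ are independent. By~(\ref{xtail}), each is stochastically smaller than $g/2$ plus a unit exponential. Thus $\zeta_5$ fails with probability at most $(1+L+g)e^{-g}\delta$. All five bounds are $o(\delta)$: the second and fourth by~(\ref{crowd}), and the others by $L=O(\ell)$. From now on, assume that all five events hold. In particular, $\zeta_1$ gives $\sum_at_a\leq2gK$.

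\medskip\noindent\textbf{Correctness of the census:}
The size of $A'$ at least halves at each repetition, so the census uses $O(|Q|gK)$ plays. An arm $b\in G_q$ with $t_b<g$ survives every repetition for $q$. Hence $\zeta_2$ gives
\begin{equation}\label{cover}
W_{q(a)}\geq N_a/2\quad\text{for every }a .
\end{equation}
Consider the last repetition for a cell $q\in Q^+$. By $\zeta_1$ with $i=\lceil|A'|/4\rceil$, fewer than $|A'|/4\leq W_q/2$ arms have $t_a\geq n$. Therefore
\begin{equation}\label{sound}
|\{b:\|p_b-q\|\leq4\eta\}|\geq W_q/2 .
\end{equation}

\medskip\noindent\textbf{A single test:}
Let $\theta$ be admissible. If a negative arm is accepted, it has ruled out its own home at level $u$. By (Q2) and~(\ref{cover}), and symmetrically for positive arms,
\begin{equation}\label{mistake}
\begin{split}
a\text{ is negative and accepted}&\ \Longrightarrow\ \xi_a\geq u,\\
a\text{ is positive and rejected}&\ \Longrightarrow\ \xi_a\geq v.
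\end{split}
\end{equation}
For $n>t_a$, (Q2) gives $D(\hat p_{a,n}\|q)-1/j\geq D(p_a\|q)-2/j$. Hence the number of observations of $a$ that the test reads is at most
\begin{equation}\label{time}
t_a+1+\max_q\frac{(\ln W_q+x)^+}{D(p_a\|q)-2/j}.
\end{equation}
Here $q$ ranges over the cells of $Q^+$ with sign opposite to that of $a$, and an empty maximum is zero. We take $x=u$ for positive arms and $x=v$ for negative arms. Every denominator is at least $1/j$, since $|\phi_\theta(p_a)-\phi_\theta(q)|\geq2j^{-1/2}-\eta$ and Pinsker's inequality applies.

Let $\theta^\circ\in\Theta$ be nearest to $\theta^*$. By (A2), (Q1) and~(\ref{sound}), it is admissible and its positive arms form $S$. For $x\geq0$, let $h_a(x)$ be the maximum in~(\ref{time}) under $\theta^\circ$. Take a cell $q$ in this maximum. By~(\ref{sound}) and (Q1)--(Q3), at least $W_q/2$ arms $b\in O_a$ satisfy $8\gamma^2\leq D_{ab}\leq D(p_a\|q)+o(1)$. So~(\ref{na}) gives
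\[
(W_q/2)\exp\bigl(-n_a(x)(D(p_a\|q)+o(1))\bigr)\leq e^{-x}.
\]
It follows that, uniformly in $a$ and $x$,
\begin{equation}\label{h}
h_a(x)\leq(1+o(1))n_a(x)+O(1).
\end{equation}

\medskip\noindent\textbf{Correctness of the cut search:}
For an admissible $\theta$, let $S_\theta$ be its set of positive arms and let $z_\theta=|S_\theta\triangle S|$. These sets are nested. Therefore the misfit of $|S_\theta|$ is at least $z_\theta$ for both kinds of instance, and it is zero for $\theta^\circ$.

By~(\ref{mistake}) and $\zeta_3$, the observed misfit differs from that of $|S_\theta|$ by less than $M+w$. Thus $\theta^\circ$ is never abandoned. At $M=1$, the difference is less than $r/2$ by $\zeta_4$. If $a\in S_\theta\triangle S$, then (Q1) puts all of $G_{q(a)}$ in $S_\theta\triangle S$, so $z_\theta\geq r$. Consequently $S_{\hat\theta}=S$. By~(\ref{sound}), $\hat\theta$ and $\theta^\circ$ give the same signs on $Q^+$.

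The declaration in step 2.3 is also correct. In a scarce instance, $\theta^\circ=-1$. In an abundant instance, $R$ contains a feasible arm. If $-1$ is admissible, the home of that arm is positive under $-1$ and negative under $\hat\theta$.

\medskip\noindent\textbf{Cost of the cut search:}
Let $M$ be the last value used for an admissible $\theta$. The bound~(\ref{time}) is largest at this value. Either $M\geq K$ or $\theta$ survived at $2M$. In both cases $z_\theta\leq4M+2w\leq6Mw$.

By~(\ref{sound}), a cell whose signs under $\theta$ and $\theta^\circ$ differ has $W_q\leq2z_\theta$. Its threshold $\ln W_q+g-\ln M$ is thus at most $g+\ln(12w)\leq2g$. Hence an arm outside $S_\theta\triangle S$ needs at most $t_a+1+h_a(g)+2jg$ observations. An arm in $S_\theta\triangle S$ needs at most $t_a+1+jg+j\ln^+(K/M)$. If $z_\theta>0$, then
\[
z_\theta\ln^+(K/M)\leq z_\theta\ln(6wK/z_\theta)\leq K(1+\ln(6w))\leq gK .
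\]
There are $j+2$ cuts, and observations are reused. So steps 1 and 2 play arm $a$ at most $h_a(g)+f_a$ times, where $f_a\geq t_a+1$ and
\[
\sum_af_a=O\bigl((|Q|+j^2)gK\bigr)=o(H).
\]
Combine this with~(\ref{time}) and~(\ref{h}). When step 3 has completed a test at levels $(u,v)$, the total number of plays is at most
\begin{equation}\label{cost}
(1+o(1))\bigl(F_S(u)+F_R(v)\bigr)+o(H).
\end{equation}

\medskip\noindent\textbf{Scarce case:}
By $\zeta_5$ and~(\ref{mistake}), every test with $u=v>L+2g$ accepts exactly $S$. The first such test has $u=v\leq L+3g$. By~(\ref{basic}) and $Kg=o(H)$, the bound~(\ref{cost}) for this test is $(1+o(1))B+o(H)<H$.

\medskip\noindent\textbf{Abundant case:}
The level $v$ rises only when an arm of $S$ is rejected, which requires $v\leq V$. So $v\leq V+g$ throughout. Consider the first test with $u>U$, which has $u\leq U+g$. From this test on, $T'\subseteq S$. The level $u$ does not rise again until $T'=S$, and this must happen because $v$ cannot rise forever. Every later set assigned to $T$ has $m$ elements and so equals $S$.

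At the test just found, $u+v\leq L+4g$. Monotonicity and convexity give
\[
F_S(u)+F_R(v)\leq\max\{F_S(L+4g)+F_R(0),\,F_S(0)+F_R(L+4g)\}\leq B+O(Kg).
\]
Thus~(\ref{cost}) is again less than $H$. In both cases only $O(1+L/g)=o(H)$ repetitions of step 3 are needed. This proves the claim for $\nu$.

\medskip\noindent\textbf{Neighboring instances:}
Either of (i) and (ii) forces $s\to\infty$. Each $\lambda\in\mathcal N_k(\nu)$ then satisfies (A1), (A2), (\ref{regime}) and~(\ref{crowd}). Passing to $\lambda$ multiplies the sum in~(\ref{na}) by at most $k+1$. Hence $B(\lambda,\delta)\leq B(\nu,\delta)+O(K+L)=(1+o(1))B(\nu,\delta)$, and the proof applies to the worst $\lambda$.

Finally, an algorithm that is given $\nu$ can skip steps 1 and 2. From $\nu$, it sets $W_q=|G_q|$ on home cells and $W_q=0$ elsewhere. It then runs step 3 with $\theta^\circ$ and the correct declaration. To analyze it on $\lambda$, give each arm the values $q(a),N_a,h_a$ of the arm of $\nu$ whose law it has. Then~(\ref{cover}) and~(\ref{h}) hold by construction, and $\sum_a1/N_a\leq|Q|+k$. At the levels that matter, the changed arms add $O(\ln K+L+g)=o(H)$ to~(\ref{cost}). Only $\zeta_1$ and $\zeta_5$ are needed, and their bounds did not use~(\ref{crowd}).
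\end{IEEEproof}

\medskip
We prove Theorem~\ref{lower} with $6\epsilon$ in place of $\epsilon$, where $\epsilon<1/6$. Put $\rho=8\gamma^2\epsilon/6$, and choose $k$ so that $\mathcal M$ splits into $k-1$ sets of diameter at most $\rho$. This divides $A$ into fewer than $k$ nonempty \emph{clusters}, each contained in $S$ or in $R$.

In this proof, the arms are placed in $K$ \emph{positions} by a uniform permutation, and the algorithm sees only positions. Let $Z_S$ and $Z_R$ be the total numbers of plays of arms with $S$-laws and with $R$-laws. The first lemma says that some cluster can imitate arm $a$ for slightly fewer than $n_a(u)$ plays.

\begin{lem}\label{imitate}
Suppose $n_a(u)\to\infty$, and let $n=\lfloor(1-\epsilon)n_a(u)\rfloor$. There are a cluster $Y(a)\subseteq O_a$ and a law $P_a$ on sequences of $n$ observations such that, as measures,
\[
\nu_a^{\otimes n}\geq(1-o(1))P_a,\qquad
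\nu_b^{\otimes n}\geq\frac{e^{-u+3\rho n_a(u)}}{2k|Y(a)|}\,P_a\quad\text{for all }b\in Y(a).
\]
\end{lem}

\begin{IEEEproof}
Choose a cluster $Y(a)$ that contributes at least $e^{-u}/k$ to~(\ref{na}). Fix $b_0\in Y(a)$ and put $D=D_{ab_0}$. Then $|Y(a)|e^{-n_a(u)(D-\rho)}\geq e^{-u}/k$.

Let $P_a$ be $\nu_a^{\otimes n}$ conditioned on $\ln(d\nu_a^{\otimes n}/d\nu_{b_0}^{\otimes n})\leq n(D+\rho)$. This event has probability $1-O(1/n)$ by Chebyshev's inequality, which gives the first claim. For $b\in Y(a)$, we have $\nu_b^{\otimes n}\geq\frac12e^{-n(D+2\rho)}P_a$. The second claim follows from
\[
n_a(u)(D-\rho)-n(D+2\rho)\geq n_a(u)(\epsilon D-3\rho)\geq3\rho n_a(u).
\]
\end{IEEEproof}

The next lemma accounts for the terms $F_S(0)$ and $F_R(0)$. Its exceptional probability is small enough that the lemma can be used inside a rare event.

\begin{lem}\label{common}
Suppose $|R|\to\infty$ and $|S|\geq K/\ln K$. For every algorithm and every $\lambda\in\mathcal N_k(\nu)$,
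\[
\Pr\nolimits_\lambda\bigl(\text{correct output and }Z_S\leq(1-3\epsilon)F_S(0)\bigr)\leq\exp(-|R|^c).
\]
The same holds with $S$ and $R$ exchanged.
\end{lem}

\begin{IEEEproof}
Split the unchanged arms of $S$ into $J$ \emph{groups} of diameter at most $(\ln|R|)^{-2}$. By (A1), we may take $J=(\ln|R|)^{O(1)}$. Apply Lemma~\ref{imitate} with $u=0$ to one member of each group $X$. This gives a length $n_X\asymp\ln|R|$, a law $P_X$, and a cluster $Y_X\subseteq R$.

Since the groups have small diameter, every $a\in X$ satisfies
\[
\nu_a^{\otimes n_X}\geq(1-o(1))P_X,\qquad n_X+1\geq(1-2\epsilon)n_a(0).
\]
Every $b\in Y_X$ satisfies $\nu_b^{\otimes n_X}\geq\pi_XP_X$, where $\pi_X|Y_X|\geq|R|^{c_1}$ for a constant $c_1>0$. As $\pi_X\leq1$, at least half of $Y_X$ is unchanged in $\lambda$.

These inequalities let us generate the observations by first giving each arm at most one \emph{tag}, independently across arms. An arm $a\in X$ receives tag $X$ with probability $1-o(1)$. An unchanged $b\in R$ receives tag $X$ with probability $\pi_X/J$, for each $X$ with $b\in Y_X$. Given tag $X$, the first $n_X$ observations have law $P_X$, and the later ones are independent with the arm's own law. An untagged arm uses the residual law.

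Condition on the tags of all arms and positions, on the positions and observations of the untagged arms, and on the first $n_X$ observations at each position with tag $X$. The matching between the arms and the positions with tag $X$ remains uniform, independently over $X$.

Say that such a position is \emph{opened} at its $(n_X+1)$st play. After the run, open the remaining tagged positions, taking those outside the output first. We can generate the matching during this process. Give each arm an independent uniform \emph{clock} in $[0,1]$. When a position is opened, assign to it the unassigned arm with the same tag and the smallest clock. If the output is correct, a tagged arm of $S$ that was not opened during the run must have a larger clock than every arm of $R$ with its tag.

Fix a small constant $\sigma>0$. Except with probability $J\exp(-\sigma|R|^{c_1}/(2J))$, every tag is held by an arm of $R$ whose clock exceeds $1-\sigma$. By Hoeffding's inequality, except with probability $e^{-c|S|}$, at most $2\sigma|S|$ arms of $S$ are changed, untagged, or have a clock above $1-\sigma$. On these two events, a correct output requires all other arms of $S$ to be opened during the run. The numbers $n_a(0)$, $a\in S$, are comparable by~(\ref{basic}). So
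\[
Z_S\geq(1-2\epsilon-O(\sigma))F_S(0)>(1-3\epsilon)F_S(0)
\]
for small enough $\sigma$. The two exceptional probabilities sum to at most $\exp(-|R|^c)$. The argument is symmetric in $S$ and $R$.
\end{IEEEproof}

The third lemma accounts for the dependence on $\delta$.

\begin{lem}\label{rare}
Suppose $\delta\to0$, and consider any algorithm.
\begin{itemize}
\item[(a)] If $\nu$ is abundant and $|R|\to\infty$, then some $\lambda\in\mathcal N_k(\nu)$ has
\[
\Pr\nolimits_\lambda\bigl(\text{error or }Z_R\geq(1-4\epsilon)F_R(L)\bigr)\geq2\delta .
\]
The same holds with $S$ and $R$ exchanged.
\item[(b)] If $\nu$ is scarce and $H\leq(1-3\epsilon)B$, then some $\lambda\in\mathcal N_k(\nu)$ has $\Pr_\lambda(\text{error})\geq2\delta$.
\end{itemize}
\end{lem}

\begin{IEEEproof}
Let $\mathcal E$ be the event in question. Put $I=R$ in (a), $I=S$ in its exchanged form, and $I=A$ in (b). Let $F=\sum_{a\in I}n_a(L)$. By~(\ref{basic}), $\max_{a\in I}n_a(L)=o(F)$. Apply Lemma~\ref{imitate} with $u=L$, and write $n'_a=\lfloor(1-\epsilon)n_a(L)\rfloor$ and $\Gamma=6/\epsilon$. Since $n_a(L)\geq cL\to\infty$,
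\begin{equation}\label{tag}
\nu_b^{\otimes n'_a}\geq\frac{\Gamma\delta}{|Y(a)|}P_a\qquad(a\in I,\ b\in Y(a)).
\end{equation}

\noindent\textbf{The instances:}
Fix a cluster $Y_0$. Take it in $R$ for the exchanged form of (a), and in $S$ otherwise. For each cluster $Y$, fix a law $x_Y$ that occurs in $\nu$. Take it from the class of $Y$ if $Y\neq Y_0$, and from the other class if $Y=Y_0$. When $\nu$ is abundant, choose every $R$-law among the $x_Y$ to be feasible.

Draw an arm $b_Y$ uniformly from each cluster, independently. Let $\lambda^0$ be obtained by giving each $b_Y$ the law $x_Y$. For an arm $a\in I$ that is not among the $b_Y$, let $\lambda^a$ be obtained from $\lambda^0$ by giving $a$ the law $\nu_{b_{Y(a)}}$.

We check that $\lambda^a\in\mathcal N_k(\nu)$. At most $k$ arms have changed. In (b), $|S|$ or $|S|-2$ arms have $S$-laws, and all others are infeasible. In (a), exactly $m$ arms have $S$-laws. A feasible $R$-law is present if some $x_Y$ is an $R$-law. Otherwise $Y_0=Y(a)=R$, and $\lambda^a$ has the same $R$-laws as $\nu$.

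\medskip\noindent\textbf{A run on $\lambda^0$:}
In (b), run the algorithm to its end. In (a), interrupt it if the number of plays of arms with $I$-laws reaches $\lceil(1-3\epsilon)F\rceil$. Call $a\in I$ \emph{light} if it has been played at most $n'_a$ times. The other arms of $I$ satisfy $(1-\epsilon)\sum n_a(L)\leq(1-3\epsilon)F+1$. So the light arms have $\sum n_a(L)\geq\epsilon F$.

Remove the arms $b_Y$ from the light arms. If the run ended without interruption, also remove the arm $a$, if any, for which the output solves $\lambda^a$. There is at most one such arm. Call the remaining light arms \emph{exposed}. If $a$ is drawn independently from $I$ with probability $n_a(L)/F$, it is exposed with probability at least $\epsilon-o(1)$.

\medskip\noindent\textbf{Transfer to $\lambda^a$:}
Fix $a$ and the arms $b_Y$ for $Y\neq Y(a)$, with $a$ not among them. Up to relabeling, $\lambda^a$ does not depend on $b_{Y(a)}$. It consists of the original arms of $Y(a)$ and a fixed remainder. By~(\ref{tag}), we may tag these original arms independently with probability $\Gamma\delta/|Y(a)|$, so that a tagged arm draws its first $n'_a$ observations from $P_a$. Bonferroni's inequality gives
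\begin{equation}\label{bonf}
\Pr\nolimits_{\lambda^a}(\mathcal E)\geq\frac{\Gamma\delta}{|Y(a)|}\sum_{b\in Y(a)}\Pr\nolimits_{\lambda^a}(\mathcal E\mid b\text{ is tagged})-(\Gamma\delta)^2 .
\end{equation}
Given that $b$ is tagged, couple the run with the run on $\lambda^0$ for $b_{Y(a)}=b$, putting $b$ in the position of $a$. All other positions have identical laws, and $P_a$ is within $o(1)$ of $\nu_a^{\otimes n'_a}$ in total variation. So, with probability $1-o(1)$, the runs agree as long as this position has been played at most $n'_a$ times.

If the coupling succeeds and $a$ is exposed, then $\mathcal E$ occurs on $\lambda^a$. Indeed, either the output is wrong, or the arms with $I$-laws in $\lambda^a$ have received at least $(1-3\epsilon)F-n'_a\geq(1-4\epsilon)F$ plays.

Now average over $a$ and all the $b_Y$. For some choice of $a$ and $(b_Y)_{Y\neq Y(a)}$, the conditional probabilities in~(\ref{bonf}) have average at least $\epsilon/2$. For this choice, (\ref{bonf}) is at least $3\delta-(\Gamma\delta)^2\geq2\delta$.
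\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{lower}]
Let $H\leq(1-6\epsilon)B$. It suffices to bound the error under a random labeling. If $F_S(0)\geq\epsilon B$, then~(\ref{basic}) gives $|S|\ln|R|\geq cK\ln(s/\delta)$. This implies $|R|\to\infty$, $|S|\geq K/\ln K$ and $L=O(\ln|R|)$. Lemma~\ref{common} then gives, uniformly over $\lambda\in\mathcal N_k(\nu)$,
\begin{equation}\label{work}
\Pr\nolimits_\lambda\bigl(\text{correct output and }Z_S<(1-3\epsilon)F_S(0)-\epsilon B\bigr)=o(\delta).
\end{equation}
If $F_S(0)<\epsilon B$, this event is empty. Thus~(\ref{work}) always holds, and so does its analogue for $R$. Passing to subsequences leaves two cases.

\medskip\noindent\textbf{Case $\inf\delta>0$:}
Here $F_S(0)+F_R(0)=(1-o(1))B$. Apply~(\ref{work}) and its analogue to $\nu$. Outside an event of probability $o(1)$, a correct output requires $Z_S+Z_R\geq(1-5\epsilon-o(1))B>H$. Hence the error probability tends to one.

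\medskip\noindent\textbf{Case $\delta\to0$:}
Lemma~\ref{rare}(b) covers scarce instances. For an abundant instance, suppose $B=F_S(0)+F_R(L)$; the other possibility is symmetric. Then $F_R(L)-F_R(0)\geq F_S(L)-F_S(0)$. By~(\ref{basic}), $|R|\geq c|S|$, so $|R|\to\infty$. Take $\lambda$ from Lemma~\ref{rare}(a). Whenever $Z_R\geq(1-4\epsilon)F_R(L)$,
\[
Z_S\leq H-Z_R\leq(1-4\epsilon)F_S(0)-2\epsilon B .
\]
By~(\ref{work}), this happens together with a correct output with probability $o(\delta)$. So the error probability on $\lambda$ is at least $2\delta-o(\delta)>\delta$.
\end{IEEEproof}

\medskip
We remark that (i) and (ii) cannot both be dropped for an uninformed algorithm. If an isolated arm imitates another arm, nothing reveals which law the algorithm should be searching for. The following example uses one-arm changes in the manner of~\cite{carpentier,degenne}.

\begin{prop}\label{isolated}
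Let $1\leq m\leq\sqrt K$ and $H=K^2$. For every algorithm that is given only $K,m,\tau,H$, there is a sequence $(\nu,\delta)$ satisfying (A1), (A2) and~(\ref{regime}) for which $H\geq1.01B(\nu,\delta)$ and the error probability exceeds $\delta$.
\end{prop}

\begin{IEEEproof}
Take zero costs and Bernoulli rewards, and identify each law with its mean reward. A base configuration has $m-1$ arms with mean $0.9$. Its other arms are split as evenly as possible between $x_1=0.4$ and $x_2=0.1$. For $y\in\{0.5,0.7\}$, put $n_i^y=L_y/D(x_i\|y)$, where $L_y$ is chosen so that $(n_1^y+n_2^y)K/2=H/1.02$. Then $L_y\asymp K$.

Changing one arm from $x_i$ to $y$ gives an abundant instance $\nu$ with $B(\nu,e^{-L_y})=(1+o(1))H/1.02$. The share $n_1^y/(n_1^y+n_2^y)$ exceeds $0.94$ for $y=0.5$ and is below $0.81$ for $y=0.7$. Hence
\[
0.98\cdot\frac K2\Bigl(\max_yn_1^y+\max_yn_2^y\Bigr)>1.08H .
\]
In every run on the base configuration, at least $cK$ arms of the types $x_i$ are therefore played at most $0.98\max_yn_i^y$ times. So some arm $a$ has probability at least $c$ of being played this rarely while the output differs from the set formed by $a$ and the $m-1$ top arms.

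Change $a$ to the maximizing $y$. The event just described depends on $a$ only through its first $\lfloor0.98n_i^y\rfloor$ observations. By the law of large numbers, their likelihood ratio of $y$ to $x_i$ is at least $e^{-0.99L_y}$ with base probability $1-o(1)$. The error probability on the changed instance is thus at least $(c-o(1))e^{-0.99L_y}$, which exceeds $\delta=e^{-L_y}$.
\end{IEEEproof}

\section{Concluding Remarks}

Under (A1), (A2) and~(\ref{regime}), Theorems~\ref{upper} and~\ref{lower} identify $B(\nu,\delta)$ as the locally minimax budget. This includes the best feasible-arm problem, $m=1$, as $\delta\to0$. The guarantee for CWAR itself requires both classes to grow. Proposition~\ref{isolated} shows that, for bounded $m$, no uninformed algorithm attains $B$ everywhere. The function $\ln K$ in (ii) can be replaced by any more slowly divergent function of $K$, provided the same replacement is made in the definition of $w$.

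The parameters of CWAR were chosen to simplify the proof, and its $o(1)$ terms vanish very slowly. We make no claim about its performance at practical sizes. It remains open to find a practical version, and to determine the leading constant when the gap $\gamma$ shrinks with $K$.

\end{document}
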